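# PERTURBED META-SOLVERS SOLVE EVERY PUBLIC-STATE DEPTH-TWO GAME EXACTLY

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle (DO) solves a zero-sum game by growing two populations of pure strategies. In each round a meta-solver chooses a mixture over each population, and an oracle adds best responses. On a family $G_k$, in which chance draws one of $k$ public states and each player then picks a bit, DO can take $2^{k-1}$ rounds. Recent work shows that one perturbed meta-solver, the anchored quantal-response equilibrium (QRE), brings the gap on $G_k$ below $2/k$ within $4k$ rounds under adversarial tie-breaking.

We extend the linear bound from this family to *every* game of its shape, and from gap $2/k$ to an *exact* equilibrium. Our meta-solver reads only the restricted payoff matrix and needs $O(k)$ rounds for arbitrary real payoffs, initial populations and tie-breaking. This order is optimal. If ties follow fixed priorities, accuracy $\varepsilon$ takes $2\log_2(1/\varepsilon)+O(1)$ rounds regardless of $k$. For arbitrary action sets with $n$ actions in total, a meta-solver that observes payoffs state by state finds an exact equilibrium in $O(n^2)$ rounds.

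We also bound the anchored QRE itself on every finite game, which improves $4k$ to $3k+1$ on $G_k$ at every accuracy. Its worst case on $G_k$ is linear, which answers an open question, and its worst case on $k$ copies of matching pennies is exponential.

## 1 Introduction

Double oracle (McMahan et al., 2003) and policy-space response oracles (PSRO; Lanctot et al., 2017) access a large game through best responses to mixtures of strategies found earlier. A meta-solver may reweight these strategies, but it may not splice two of them into a third. Every strategy it needs must come from the oracle, so a game can be hard for DO even when it splits into tiny independent pieces.

Zhang & Sandholm (2024) gave such a game. Their family $G_k$ has one matching-pennies state and $k-1$ states in which both players have weakly dominant actions. Adversarial choices keep DO running on it for $2^{k-1}$ rounds. Anonymous (2026, Theorem 4.3) showed that any anchored QRE obeying a temperature condition reaches gap below $2/k$ on $G_k$ within $4k$ rounds.

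That theorem concerns one payoff table and one starting point, and its target $2/k$ is the gap of the starting profile. It also avoids the main difficulty of general games of this shape. If many states require different mixing probabilities, a single weight vector over the population must produce all of them at once.

We overcome this by using the oracle to manufacture the strategies we want. In a $2\times2$ state without dominant actions, the opponent's response changes exactly at our equilibrium probability. A sweep along one segment therefore records all $k$ probabilities in the *opponent's* population, and one more best response copies them into ours. Small perturbations handle the remaining states. With more actions, a hierarchy of perturbations steers the oracle in all solved states simultaneously.

**Contributions.**

1. **Exact equilibria in linearly many rounds.** Every binary depth-two game is solved exactly in $O(k)$ rounds under adversarial ties (Theorem 4.5), and no meta-solver achieves $o(k)$ (Proposition 4.6). Under fixed tie priorities, accuracy $1/k$ takes $\Theta(\log k)$ rounds (Theorem 4.7).
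2. **Arbitrary action sets.** Every depth-two game with $n$ actions is solved exactly in $5n^2+2n$ rounds, independently of its payoffs and their bit length (Theorem 5.2).
3. **The reach of the anchored QRE.** We generalize and sharpen the $4k$ theorem for the same meta-solver (Theorem 6.1). We also prove that its conclusion cannot be improved to $o(k)$ on $G_k$ and fails on other binary depth-two games (Propositions 6.2 and 6.3).

## 2 Related Work

**Double oracle and its variants.** The sequence-form (Bošanský et al., 2014) and extensive-form (McAleer et al., 2021) variants have polynomial round bounds. They obtain them by recombining discovered actions, so their queries need not be mixtures of population members. Dziwoki & Horčík (2026) perturb the utilities inside the oracle. We change neither the oracle nor the set of allowed mixtures.

**Lower bounds and escapes.** The closest result is the $4k$ theorem above; arXiv:2612.39194 treats the same family. General games remain hard with best-response oracles (Hazan & Koren, 2016), and the general bounds of Assos et al. (2023) are exponential in Littlestone-type dimensions. For each meta-solver that is a function of the restricted matrix, Zhang et al. (2026) construct an $N\times N$ game on which it fails or needs $N-1$ iterations. Our binary games have $2^k$ pure strategies per player.

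**Borrowed tools.** From Anonymous (2026) we take two ideas: full support suppresses harmful ties, and delays can be charged to newly revealed actions. Selecting undominated optima through an interior point goes back to Magnanti & Wong (1981). Our sweep is the parametric method of Eisner & Severance (1976), and lexicographic perturbation is classical (Charnes, 1952). Observing payoffs state by state follows the tree-structured empirical games of Konicki et al. (2022).

## 3 Preliminaries

Player 1 maximizes a payoff $u$ and player 2 minimizes it. For a mixed profile,
$$\mathrm{gap}_1=\max_xu(x,\nu)-u(\mu,\nu),\qquad \mathrm{gap}_2=u(\mu,\nu)-\min_yu(\mu,y),$$
and $\mathrm{NashConv}=\mathrm{gap}_1+\mathrm{gap}_2$.

**The protocol.** The players start with nonempty populations $\Pi_1,\Pi_2$. In round $t=1,2,\dots$ the meta-solver outputs $(\mu,\nu)\in\Delta(\Pi_1)\times\Delta(\Pi_2)$, and the oracle appends an exact pure best response to each mixture. Unless stated otherwise, an adaptive adversary breaks ties. The meta-solver may use its history. Payoffs and arithmetic are exact.

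To *query* $\nu$ is to spend one round outputting $\nu$, with any mixture for the other player. The *restricted matrix* is $u$ on $\Pi_1\times\Pi_2$.

**Definition 3.1 (Depth-two games).** Chance draws a state $j\in\{1,\dots,k\}$ with probability $\pi_j>0$. Both players observe it and play a matrix game $A_j$ with entries in $[-1,1]$ and value $v_j$. Thus
$$u(x,y)=\sum_j\pi_jA_j(x_j,y_j).\tag{1}$$
We write $n$ for the number of actions, summed over states and players. The game is *binary* if every $A_j$ is $2\times2$.

Write $\mu_j$ for the marginal of $\mu$ at state $j$. By (1), a pure strategy is a best response to $\nu$ exactly when its action at every $j$ is a best response to $\nu_j$. We call $\mu$ *optimal at $j$* if $\min_bA_j(\mu_j,b)=v_j$, and symmetrically for $\nu$. A profile that is optimal at every state is an equilibrium. An action is *seen* once some population member uses it.

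**The family $G_k$.** States are uniform and actions are bits. In state 1 the payoff is $+1$ if the bits agree and $-1$ otherwise. In every other state it is $-1$ at $(0,1)$ and $+1$ otherwise, and we say that $y$ *attacks* $j$ if $y_j=1$. The standard start is $\Pi_1=\{1^k\}$, $\Pi_2=\{0^k\}$.

**The anchored QRE.** Given full-support anchors $\rho_1,\rho_2$ on the populations and a temperature $\tau>0$, this is the unique profile with
$$\mu(x)\propto\rho_1(x)e^{u(x,\nu)/\tau},\qquad \nu(y)\propto\rho_2(y)e^{-u(\mu,y)/\tau}.\tag{2}$$
Let $\rho_{\min}$ be the smallest anchor weight. Theorem 4.3 of Anonymous (2026) assumes
$$\tau\log(1/\rho_{\min})\le1/k\tag{3}$$
in every round. It concludes that $\max_i\mathrm{gap}_i<2/k$ within $4k$ rounds on $G_k$ from the standard start.

## 4 Solving Binary Games in Linearly Many Rounds

We describe each procedure for player 1; player 2's version is symmetric. Call a binary state *cyclic* if neither player has a weakly dominant action there.

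**Lemma 4.1 (Cyclic states).** *In a cyclic state, pure actions have unique best responses, and two consecutive best responses turn an action into the player's other action. Each player has a unique mixture that makes the opponent indifferent, and it is fully mixed and optimal.*

Fix $x\in\Pi_1$, and let $\bar x$ be a best response to a best response to $x$. Then $\bar x_j\ne x_j$ at every cyclic state. Define
$$\varphi(\theta)=\min_yu\big((1-\theta)x+\theta\bar x,\;y\big),\qquad\theta\in[0,1].$$

**Lemma 4.2 (Sweep).** *The function $\varphi$ has at most $k+1$ linear pieces. Within $2k+3$ rounds one can find every piece $I$, together with a strategy $y^I\in\Pi_2$ that is a best response throughout $I$.*

The remaining states need a perturbation. We keep a global parameter $\delta$, initially $1/2$. For a pure $y\in\Pi_2$, compute the *refined response* $R(y)$ as follows.

1. Query $y$ and record the best-response value $V$.
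2. Query $(1-\delta)y+\delta\,\mathrm{unif}(\Pi_2)$ and call the answer $x'$.
3. If $\Lambda:=V-u(x',y)$ is zero, return $x'$. Otherwise *reset* $\delta\leftarrow\Lambda/(5k)$ and go to step 2.

Thus $R(y)$ is a best response both to $y$ and to a full-support mixture. We use the same symbol for player 2.

**Lemma 4.3 (Few resets).** *There are at most $4k$ resets in the whole run.*

A refined response can still lose to an action that has not been seen. The procedure $\mathrm{Copy}(y)$ detects this using only the restricted matrix. It sets $x\leftarrow R(y)$ and repeats the following *trial*:

> Compute $x'=R(R(R(R(x))))$. If $x$ is a best response to both the pure query and the final perturbed query of the last call, return $x$. Otherwise set $x\leftarrow x'$.

**Lemma 4.4 (Copying).** *The output of $\mathrm{Copy}(y)$ plays the best response to $y_j$ at every cyclic state $j$ and is optimal at every other state. Any $c$ calls, by either player, use at most $2c+4k$ trials in total.*

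**Algorithm 1: Sweep and copy**

1. Compute $\bar x$ and sweep, obtaining the pieces $I$ and the responses $y^I$.
2. Let $\mu$ give weight $|I|$ to $\mathrm{Copy}(y^I)$, where $|I|$ is the length of $I$.
3. Construct $\nu$ symmetrically and output $(\mu,\nu)$.

**Theorem 4.5 (Exact equilibrium under adversarial tie-breaking).** *On every binary depth-two game with $k$ states, from any initial populations and under any tie-breaking, Algorithm 1 outputs an exact equilibrium within $76k+47$ rounds. It reads only $k$ and the restricted matrix.*

At a cyclic state, the copies that play $\bar x_j$ are precisely those from the pieces to the left of its equilibrium probability. Their lengths add up to that probability. Appendix A gives the details. We have not optimized the constant, but the order cannot be improved.

**Proposition 4.6 (Every meta-solver needs linearly many rounds).** *On $G_k$ from the standard start, some tie-breaking rule forces $\mathrm{NashConv}\ge1/k$ in each of the first $k$ rounds. This holds even for a meta-solver that knows the game.*

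At accuracy $1/k$, this linear cost comes from the tie-breaking. Say that the oracle has *fixed priorities* if each player has a preferred action at each state, which is returned whenever the two actions tie. Copying then lets us run a binary search in all states at once.

**Theorem 4.7 (Logarithmically many rounds under fixed priorities).** *One schedule of weights, independent of the payoffs and of $k$, reaches $\mathrm{NashConv}\le\varepsilon$ by round $2\lceil\log_2(4/\varepsilon)\rceil+3$ on every binary depth-two game with fixed priorities, for every $\varepsilon\in(0,1]$. Conversely, for $k\ge1/\varepsilon$ there is such a game on which every meta-solver started from singletons needs at least $\log_2(1/(18\varepsilon))$ rounds.*

## 5 Steering the Oracle with Arbitrary Action Sets

With more than two actions, pure best responses need not visit the equilibrium support, so copying is unavailable. We instead solve the states in order, while making the oracle reproduce optimal play in those already finished.

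In this section the meta-solver sees the population members and the entries $A_j(a,b)$ for seen actions $a,b$. One query of $\mu$ then reveals $\min_bA_j(\mu_j,b)$ for every $j$.

A mixture has *level $j$* if it is optimal at states $1,\dots,j-1$. Such mixtures form a convex set. For each $j$ we keep lists $P_j$ and $Q_j$ of level-$j$ mixtures of players 1 and 2, called *probes*. Two rows of $A_j$ are *alike* if they earn the same against $q_j$ for every $q\in Q_j$.

A *request at $j$* is a level-$j$ mixture $\nu$ to which no member of $P_j$ is a best response at state $j$. All these notions have symmetric versions. A state is *finished* when the main loop of Algorithm 2 has passed it.

**Lemma 5.1 (Steering).** *Suppose states $1,\dots,j-1$ are finished and $\nu\in Q_j$. There is a procedure $\mathrm{Steer}(\nu,j)$ that uses at most $n-1$ rounds. It either aborts on receiving a previously unseen action, or returns $\mu\in\Delta(\Pi_1)$ such that*

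*(a) $A_i(\mu_i,q_i)\ge v_i$ for all $i<j$ and $q\in Q_i$;*

*(b) $\mu_j$ is supported on mutually alike best responses to $\nu_j$.*

**Algorithm 2: Steered double oracle**

*Main loop.* Put one initial strategy in each of $P_1$ and $Q_1$. For $j=1,\dots,k$:

1. Solve the game $P_j\times Q_j$ with payoff $A_j(p_j,q_j)$, and output the resulting profile $(\mu,\nu)$ for one round.
2. If $(\mu_j,\nu_j)$ is an equilibrium of $A_j$, record $v_j$, set $P_{j+1}=\{\mu\}$ and $Q_{j+1}=\{\nu\}$, and finish state $j$.
3. Otherwise one of $\mu,\nu$ is a request at $j$. Serve it and return to step 1.

*Serving a request $\nu$ at $j$.* Add $\nu$ to $Q_j$, then repeat the following *attempt*:

1. Run $\mathrm{Steer}(\nu,j)$. If it aborts, start a new attempt.
2. Query its output $\mu$. If $\mu$ has level $j$, add it to $P_j$; the request is complete.
3. Otherwise let $i<j$ be the first state at which $\mu$ is not optimal, and serve $\mu$ as a request at $i$ with the players exchanged.

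**Theorem 5.2 (Exact equilibrium for arbitrary action sets).** *On every depth-two game with $n$ actions, from any initial populations and under any tie-breaking, Algorithm 2 outputs an exact equilibrium within $5n^2+2n$ rounds.*

The recursion does not multiply the cost, because probes remain valid forever. Appendix B charges each completed request to a different member of a laminar family of action sets.

**Remark 5.3 (Low rank is not enough).** No payoff-independent bound for exact equilibria follows from rank alone. Take the rank-two game $u(i,l)=4^{-i-l}(i-l)$ on $\{1,\dots,N\}$, started at $(1,1)$. Against a mixture on $\{1,\dots,t\}$, the payoff strictly decreases in $i$ for $i\ge t+1$. Each round therefore raises the largest available index by at most one. The value is zero and $N$ beats every smaller index, so every meta-solver needs $N$ rounds.

## 6 The Reach of the Anchored QRE

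We now return to the original meta-solver. In any finite zero-sum game, choose maps $x\mapsto\hat x$ and $y\mapsto\hat y$ between pure strategies such that
$$u(\hat x,\cdot)\ge u(x,\cdot),\qquad u(\cdot,\hat y)\le u(\cdot,y).$$
Let $d_i$ count the strategies in the image of player $i$'s map that are not in the initial population. Let $r_1$ be the dimension of the span of the vectors $u(\hat x,\cdot)-u(x,\cdot)$, and define $r_2$ symmetrically.

**Theorem 6.1 (Escape in every finite game).** *Let $\gamma>0$. Run DO with any anchored QREs satisfying $\tau\log(1/\rho_{\min})<\gamma$, under any tie-breaking. At most*
$$d_1(r_1+1)+d_2(r_2+1)$$
*rounds have $\max_i\mathrm{gap}_i\ge\gamma$. On $G_k$ from the standard start, the gap falls below $\gamma$ by round $3k+1$.*

Taking $\gamma=2/k$ recovers and strengthens the $4k$ theorem. Remark A.13 of Anonymous (2026) asks whether the true worst case is $O(1)$. It is not.

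**Proposition 6.2 (Linear worst case on $G_k$).** *From the standard start, there are anchors and temperatures satisfying (3), and a tie-breaking rule, for which $\max_i\mathrm{gap}_i\ge2/k$ in each of the first $\lceil k/3\rceil$ rounds.*

Algorithms 1 and 2 deliberately query mixtures far from any restricted equilibrium, so they are not instances of (2)–(3). The next result shows that those two conditions alone cannot give Theorem 4.5.

**Proposition 6.3 (Exponential worst case on matching pennies).** *Let $4\mid k$, and let all $k$ states be equally likely copies of matching pennies. There are initial populations of size at most $k$, and anchors and temperatures satisfying (3), for which $\max_i\mathrm{gap}_i\ge2/k$ during the first $2^{\Omega(k)}$ rounds, however ties are broken.*

## References

Anonymous. Perturbed meta-solvers escape the worst case of double oracle. Submission to ICLR 2027, 2026.

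Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.

A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.

B. Bošanský, C. Kiekintveld, V. Lisý, M. Pěchouček. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. JAIR 51, 2014.

A. Charnes. Optimality and degeneracy in linear programming. Econometrica 20, 1952.

A. Dziwoki, R. Horčík. Perturbing best responses in zero-sum games. AAAI, 2026.

M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. JACM 23, 1976.

E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

C. Konicki, M. Chakraborty, M. Wellman. Exploiting extensive-form structure in empirical game-theoretic analysis. WINE, 2022.

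M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NIPS, 2017.

T. Magnanti, R. Wong. Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. Operations Research 29, 1981.

S. McAleer, J. Lanier, K. Wang, P. Baldi, R. Fox. XDO: a double oracle algorithm for extensive-form games. NeurIPS, 2021.

H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML, 2003.

B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI, 2024.

J. Zhang, F. Yang, J. Wang, C. Wang, X. Zhang. Global policy-space response oracles for two-player zero-sum games. ICML, 2026.

## A Proofs for Section 4

Within a fixed state we write $A$ for $A_j$.

**Proof of Lemma 4.1.** Player 1 has no weakly dominant action, so we may label the actions so that $A(0,0)>A(1,0)$ and $A(1,1)>A(0,1)$. Player 2 also has different strict responses to the two rows. If player 2 preferred to match, we would get
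$$A(0,0)<A(0,1)<A(1,1)<A(1,0)<A(0,0),$$
which is impossible. Hence player 1 matches and player 2 mismatches, and two responses flip an action.

Each player's payoff difference changes sign strictly along the opponent's interval of mixtures, so it has a unique interior zero. The two zeros form an equilibrium. □

**Proof of Lemma 4.2.** The function $\varphi$ is a sum of $k$ concave functions, each with at most one kink. Querying the point $a$ gives a response whose payoff line $\ell_a$ lies above $\varphi$ and touches it at $a$.

Query $0$ and $1$. Consider adjacent queried points $a<b$. If $\ell_a$ or $\ell_b$ touches $\varphi$ at both points, concavity shows that it equals $\varphi$ on $[a,b]$. Otherwise the two lines cross at some $c\in(a,b)$, and we query $c$.

The interior of a piece receives at most one query. To see this, suppose it contains $c$ and an earlier query, say to the left of $c$. Then it contains $a$, so $\varphi(c)=\ell_a(c)=\ell_b(c)$. Since $\varphi$ is differentiable at $c$, we get $\ell_a=\ell_b$, a contradiction.

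There are thus at most $2+k+(k+1)$ queries. At termination, each piece agrees with a returned line on a nondegenerate interval, and hence throughout. □

**Proof of Lemma 4.3.** Call $\pi_j|A_j(0,b)-A_j(1,b)|$ and its counterpart for player 2 *margins*. There are $4k$ of them. The perturbed response can give up a margin $\ell$ against the pure query only if $(1-\delta)\ell\le2\delta$. For $\delta\le1/2$ this requires $\ell\le4\delta$.

At a reset, some margin $\ell\ge\Lambda/k$ has been given up. The new parameter satisfies
$$\delta_{\rm new}=\Lambda/(5k)<\ell/4\le\delta_{\rm old}.$$
So $\delta$ only decreases, and this margin is never given up again. □

**Proof of Lemma 4.4.** Write a trial as $x\to y'\to x''\to y''\to x'$, where each arrow is a refined response. At a cyclic state Lemma 4.1 gives $x'_j=x_j$, so the action remains the best response to $y_j$ throughout the call.

*Step 1: a returned strategy is optimal at the other states.*

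Suppose player 1 has a weakly dominant action $d$ at $j$. The final perturbed query gives positive weight to $y'$, and $x_j$ is a best response to it. Hence $A(x_j,y'_j)=A(d,y'_j)$. Since $y'$ is a best response to $x$ and $d$ is optimal,
$$\min_bA(x_j,b)=A(d,y'_j)\ge v_j.$$

Otherwise only player 2 has a weakly dominant action, say $e$. Let $a$ be the strict best response to $e$, and let $a',e'$ be the other actions. Then $(a,e)$ is a saddle point, and
$$A(a',e')>A(a,e')\ge A(a,e)>A(a',e).$$
Suppose $x_j=a'$. The perturbed query producing $y''$ gives positive weight to $x$, so $y''_j=e$. Then $x$ is not a best response to $y''$, and the trial fails. A returned $x$ therefore has $x_j=a$.

*Step 2: failures are charged to new actions.*

Consider a trial that is not the first of its call. Suppose no new action is seen during it or during the preceding trial. We show that it succeeds, state by state.

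At a cyclic state, $x_j=x'_j$. If player 1 has a weakly dominant action, then $x_j$ ties with it against every seen column, because $x$ answered a full-support query in the preceding trial. So $x_j$ is a best response to both test queries.

In the remaining case, write $x=R(y^-)$, where $y^-$ is the third response of the preceding trial. Both $y^-_j$ and $y''_j$ tie with $e$ against every seen row. The rows $x_j$ and $x'_j$ are seen, and they are the respective unique best responses to these two columns. Hence $x_j=x'_j$.

At most $2k$ actions are initially unseen, and each is charged by at most two trials. Apart from the first and last trial of each call, there are therefore at most $4k$ trials. □

**Proof of Theorem 4.5.** By Lemma 4.4, $\mu$ is optimal at every non-cyclic state.

At a cyclic state $j$, let $\theta_j$ be the optimal probability of $\bar x_j$ from Lemma 4.1. It is a kink of the $j$-th summand of $\varphi$. All summands are concave, so it is also a kink of $\varphi$.

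If $I\subseteq[0,\theta_j]$, then $y^I_j$ is the best response to $x_j$, and the copy plays $\bar x_j$. If $I\subseteq[\theta_j,1]$, then $y^I_j$ is the best response to $\bar x_j$, and the copy plays $x_j$. Consequently
$$\mu_j(\bar x_j)=\sum_{I\subseteq[0,\theta_j]}|I|=\theta_j.$$
So $\mu$ is optimal at every state, and by symmetry so is $\nu$.

There are $c\le2k+2$ calls to Copy. They use at most $c+4(2c+4k)\le34k+18$ refined responses, each costing two rounds, plus at most $4k$ rounds for resets. Computing $\bar x$ and sweeping costs at most $2k+5$ rounds per player. With the final output, the total is at most
$$2(34k+18)+4k+2(2k+5)+1=76k+47.$$
Every comparison involves only payoffs between population members. □

**Proof of Proposition 4.6.** Let player 2's response attack exactly the states where the queried mixture plays $0$ with positive probability. In round $t\le k-1$, let player 1's response have an optimal first bit, a zero at state $t+1$, and ones elsewhere. By induction, state $t+1$ has not yet been attacked, so these are best responses.

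In the first $k$ rounds, every member of $\Pi_1$ other than $1^k$ has a zero outside state 1. Writing $p_j=\mu_j(1)$, we obtain $\sum_{j\ge2}(1-p_j)\ge1-p_1$. NashConv is at least the amount by which $\mu$ fails to guarantee the value, so
$$k\cdot\mathrm{NashConv}\ge|2p_1-1|+2\sum_{j\ge2}(1-p_j)\ge|2p_1-1|+2(1-p_1)\ge1.\qquad\square$$

**Proof of Theorem 4.7.** Take $x,\bar x$ as in Section 4. For $t\ge0$ define
$$\mu^t=\sum_{s=1}^t2^{-s}x^s+2^{-t}\,\frac{x+\bar x}2,$$
where $x^{t+1}$ is the oracle's response to its response to $\mu^t$. The analogous construction of $\nu^t$ uses the other oracle in each round, so the two run in parallel. We can output $(\mu^t,\nu^t)$ in round $2t+3$.

First suppose that no row or column of any $A_j$ has equal entries. At a non-cyclic state some player has a strictly dominant action, so every $x^s$ is optimal there.

At a cyclic state, let $w_t$ be the weight that $\sum_{s\le t}2^{-s}x^s$ gives to $\bar x_j$. We claim that $\theta_j\in[w_t,w_t+2^{-t}]$. The query $\mu^t$ gives $\bar x_j$ the midpoint of this interval. If the midpoint is below $\theta_j$, then $x^{t+1}_j=\bar x_j$, which selects the upper half. If it is above, the lower half is selected. At equality either half works, so the claim follows by induction.

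Every marginal is thus within total variation $2^{-t}$ of an optimal one, which gives $\mathrm{NashConv}\le2^{2-t}$.

For general payoffs, add $\zeta$ to each preferred row and subtract $\zeta$ from each preferred column. For small $\zeta>0$, no row or column has equal entries, and the finitely many responses in the run remain best responses. Apply the argument above and let $\zeta\to0$.

For the lower bound, use uniform states and $A_j(a,b)=(a-\theta_j)(2b-1)$ with $\theta_j=j/(k+1)$. Then $\mathrm{NashConv}\ge\frac1k\sum_j|\mu_j(1)-\theta_j|$. In round $T$ each marginal is a subset sum of at most $T$ weights, so the marginals take at most $2^T$ values.

If $\mathrm{NashConv}\le\varepsilon$, at least $k/2$ of the $\theta_j$ lie within $2\varepsilon$ of one of these values. Each value accounts for at most $4\varepsilon(k+1)+1\le9\varepsilon k$ of them. Hence $2^T\ge1/(18\varepsilon)$. □

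## B Proofs for Section 5

**Lemma B.1 (Exposed decomposition).** *Let $W\subset\mathbb R^Q$ be finite, and suppose some convex combination of $W$ has all coordinates at least $v$. Then some such combination uses only vectors that each uniquely maximize over $W$ a linear functional with strictly positive coefficients.*

*Proof.* The polyhedron $\mathrm{conv}(W)-\mathbb R^Q_{\ge0}$ contains $v\mathbf1$ and contains no line. It therefore equals the convex hull of its vertices minus $\mathbb R^Q_{\ge0}$. Each vertex belongs to $W$ and uniquely maximizes some linear functional over the polyhedron. Every coefficient of that functional is positive, since otherwise decreasing the corresponding coordinate would not decrease its value. □

**Proof of Lemma 5.1.** Here "seen" refers to the start of the call.

*Step 1: a plan for each finished state.* Fix $i<j$. Every member of $Q_{i+1}\cup\dots\cup Q_j$ is optimal at $i$, so no row of $A_i$ earns more than $v_i$ against it. Let $F_i$ be the set of seen rows that earn exactly $v_i$ against all of them. The optimal row mixture found when state $i$ was finished is supported on $F_i$.

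Apply Lemma B.1 to the vectors $(A_i(a,q_i))_{q\in Q_i}$ for $a\in F_i$. This gives at most $|F_i|$ *target vectors*, with weights, whose average is at least $v_i$ in every coordinate. Each target is the unique best vector against some strictly positive mixture of $Q_i$.

Partition $[0,1)$ into intervals whose lengths are these weights. On each interval, let $\nu^i(\theta)$ be the mixture of $Q_i$ belonging to its target.

For state $j$, choose one strictly positive mixture $\nu^j$ of $Q_j$ against which seen rows that are not alike earn different payoffs. This excludes only finitely many hyperplanes. Set $\nu^j(\theta)=\nu^j$.

*Step 2: the queries.* The common refinement of these partitions has at most $1+\sum_{i<j}(|F_i|-1)\le n-1$ intervals. For one point $\theta$ in each, query the normalization of
$$\nu+\delta\,\nu^j(\theta)+\delta^2\nu^{j-1}(\theta)+\dots+\delta^j\nu^1(\theta).\tag{4}$$
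Choose $\delta>0$ so small that, at every state, (4) orders the seen rows lexicographically by their payoffs against its successive terms. There are finitely many such comparisons, and all involve known entries.

Abort if a response of player 1 uses an unseen row. Otherwise let $\mu$ weight each response by the length of its interval. Every response is then lexicographically best among the seen rows at every state.

*Step 3: the outcome.* At a state $i<j$, the terms before $\nu^i(\theta)$ involve exactly the members of $Q_{i+1},\dots,Q_j$. Their lexicographic maximizers are therefore the rows of $F_i$, whatever $\theta$ is. The term $\nu^i(\theta)$ then selects the target vector, and later terms can only choose among rows with that vector. Averaging over $\theta$ gives (a).

At state $j$, the first two terms do not depend on $\theta$, and they select rows from a single class of alike rows. These rows are best against $\nu_j$ among the seen rows. They are also best among all rows: Algorithm 2 queries each request before serving it, so a true best response to $\nu_j$ has been seen. For any other $\nu\in Q_j$, one preliminary query of $\nu$ has the same effect. When $j>1$ the count in Step 2 leaves room for that query, and when $j=1$ its answer already satisfies the lemma. This gives (b). □

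**Proof of Theorem 5.2.** *Step 1: the calls are valid.* The profile in the main loop mixes level-$j$ probes, so it has level $j$. If it is not an equilibrium at $j$, some player's best response there strictly outperforms all of that player's probes. The opponent's mixture is then a request.

In a recursive call, $\mu$ has level $i$ by the choice of $i$. By Lemma 5.1(a), every $q\in Q_i$ satisfies
$$A_i(\mu_i,q_i)\ge v_i>\min_bA_i(\mu_i,b),$$
so $\mu$ is a request at $i$.

Levels refer to the true matrices, so probes never lose their level. Nested requests have strictly decreasing states. Hence at most $k$ requests are open at once, and no other request modifies $P_j$ or $Q_j$ while a request at $j$ is open.

*Step 2: few requests are completed.* Fix a state $j$ with $m$ rows. As $Q_j$ grows, the partition into alike rows only refines. The classes that ever occur form a laminar family, which has at most $2m-1$ members.

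A completed request $\nu$ adds a probe whose marginal at $j$ lies in one current class $C$. Charge the request to $C$. Since $\nu\in Q_j$, Lemma 5.1(b) shows that every row of $C$ is a best response to $\nu_j$. If $C$ had been charged before, the earlier probe would have been a best response to $\nu$ at $j$, and $\nu$ would not have been a request.

Each class is thus charged at most once. Summing over states and players, at most $2n-2k$ requests are completed, and at most $2n-k$ are ever opened.

*Step 3: the round count.* Every attempt sees a new action, completes a request, or opens a request. There are therefore at most $5n$ attempts. Each uses at most $n$ rounds outside its recursive call.

Every round of the main loop opens a request or finishes a state, so there are at most $2n$ of these. The algorithm stops within $5n^2+2n$ rounds. The profile that finishes state $k$ is optimal at every state. □

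## C Proofs for Section 6

**Proof of Theorem 6.1.** By (2), for every $x\in\Pi_1$,
$$u(x,\nu)-u(\mu,\nu)=\tau\log\frac{\mu(x)}{\rho_1(x)}-\tau\,\mathrm{KL}(\mu\|\rho_1)\le\tau\log\frac1{\rho_{\min}}<\gamma.$$
So if $\mathrm{gap}_1\ge\gamma$, the population contains no best response.

Let $V$ be the span defining $r_1$. Let $V_t$ consist of the vectors in $V$ that vanish on player 2's population at the start of round $t$. These subspaces decrease, so they take at most $r_1+1$ values.

Suppose $\mathrm{gap}_1\ge\gamma$ in round $t$, and let $x$ be the oracle's answer. Then $\hat x$ is also a best response, so it is not in the initial population. The vector $u(\hat x,\cdot)-u(x,\cdot)$ is nonnegative and has mean zero under the full-support mixture $\nu$. Hence it lies in $V_t$. Label the round by $(\hat x,V_t)$.

If a later such round had the same label, $x$ would agree with $\hat x$ on the entire opposing population of that round. It would then be a best response already in $\Pi_1$, a contradiction. So at most $d_1(r_1+1)$ rounds have $\mathrm{gap}_1\ge\gamma$. Player 2 is symmetric.

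On $G_k$, let both maps keep the first bit and set all other bits to $1$. Then
$$u(\hat x,y)-u(x,y)=\tfrac2k\sum_{j\ge2}(1-x_j)y_j,\qquad u(x,y)-u(x,\hat y)=\tfrac2k\sum_{j\ge2}(1-x_j)(1-y_j).$$
Thus $r_1=r_2=k-1$. From the standard start $d_1=1$ and $d_2=2$, so at most $3k$ rounds miss the target. □

**Proof of Proposition 6.2.** Let $m=\lfloor(k-1)/3\rfloor$, and choose disjoint triples $Z_1,\dots,Z_m\subseteq\{2,\dots,k\}$. Let $x^t$ have zeros exactly on $\{1\}\cup Z_t$. For $t\ge2$, let $y^t$ have ones exactly on $\{1\}\cup Z_1\cup\dots\cup Z_{t-1}$.

Round 1 has gap $2/k$, and if $m\ge1$ the oracle may answer $(x^1,0^k)$. In round 2, uniform anchors and a small temperature give $\mu(x^1)>1/2$. The answer $(x^2,y^2)$ is then legal if $m\ge2$.

In round $t$ with $3\le t\le m+1$, let $\nu$ put mass $1/2$ on $0^k$ and spread the rest evenly over $y^2,\dots,y^{t-1}$. Against $\nu$, the strategies $1^k$ and $x^{t-1}$ earn $v=1-1/k$, and the other members earn less.

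Put $\mu(1^k)=1/2$, and divide the rest among $x^1,\dots,x^{t-1}$ in proportion to $e^{u(x^s,\nu)/\tau}$. By (2), this profile is the anchored QRE for
$$\rho_1(x)\propto\mu(x)e^{-u(x,\nu)/\tau},\qquad\rho_2(y)\propto\nu(y)e^{u(\mu,y)/\tau}.$$

As $\tau\to0$, we have $\mu(x^{t-1})=1/2-O(e^{-c/\tau})$ for some $c>0$. Hence $u(\mu,y)=v+O(e^{-c/\tau})$ for all $y\in\Pi_2$. It follows that $\rho_1$ tends to the uniform distribution and $\rho_2$ tends to $\nu$. Thus (3) holds for small $\tau$. Both first bits are tied, so $(x^t,y^t)$ is a legal answer whenever $t\le m$.

In each round $2\le t\le m+1$ we may take $\mu(x^{t-1})\ge1/3$, and no member of $\Pi_2$ attacks $Z_{t-1}$. Adding those attacks gains player 2 the amount $6\mu(x^{t-1})/k\ge2/k$. Finally, $m+1=\lceil k/3\rceil$. □

**Proof of Proposition 6.3.** *Step 1: anchors can approximate any restricted equilibrium.* Let $z^*=(\mu^*,\nu^*)$ be a restricted equilibrium and $z=(\mu,\nu)$ an anchored QRE. Write KL for the sum of the two players' divergences. Equation (2) gives the standard three-point identity
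$$\tau\big[\mathrm{KL}(z^*\|\rho)-\mathrm{KL}(z^*\|z)-\mathrm{KL}(z\|\rho)\big]=u(\mu^*,\nu)-u(\mu,\nu^*)\ge0.$$
With $\rho=(1-\zeta)z^*+\zeta\,\mathrm{unif}$, it follows that $\mathrm{KL}(z^*\|z)\le-2\log(1-\zeta)$ for every $\tau$. Choosing first $\zeta$ and then $\tau$ small makes $z$ arbitrarily close to $z^*$ while satisfying (3).

*Step 2: the populations.* Write $k=4h$ and $u(x,y)=\langle x,y\rangle/k$ on $\{\pm1\}^k$. For $w\in\mathbb R^h$ put $\tilde w=(w,w,-w,-w)$.

Start with $\Pi_2=\{\mathbf1,-\mathbf1\}$. For each signed unit vector $w$, put into $\Pi_1$ two strategies whose average is $\tilde w$. Every $\tilde w$ with $\|w\|_1=1$ is then the mean of a mixture over $\Pi_1$.

For large $h$, the Gilbert–Varshamov greedy construction gives $N=2^{\Omega(h)}$ subsets $S_1,\dots,S_N$ of $\{1,\dots,h\}$, each of size $\lfloor h/8\rfloor$, any two of which share less than half their elements. Let $w_t$ be proportional to $1$ on $S_t$ and to $-1/h$ elsewhere, with $\|w_t\|_1=1$. For $s\ne t$, before normalization,
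$$\langle w_t,\mathrm{sign}\,w_s\rangle\le|S_t\cap S_s|-|S_t\setminus S_s|+1\le0.\tag{5}$$

*Step 3: the run.* Suppose player 2's answers so far are $y^s=-\mathrm{sign}\,\tilde w_s$ for $s<t$. Let $\mu^*$ have mean $\tilde w_t$, and let $\nu^*$ be uniform on $\{\mathbf1,-\mathbf1\}$.

Every row earns zero against $\nu^*$, including any that the oracle has added. By (5) and $\langle\tilde w_t,\mathbf1\rangle=0$, the mixture $\mu^*$ earns at least zero against all of $\Pi_2$. So $(\mu^*,\nu^*)$ is a restricted equilibrium.

Its gap for player 2 is $\|\tilde w_t\|_1/k=4/k$, and the unique best response is $y^t=-\mathrm{sign}\,\tilde w_t$. By Step 1, some anchored QRE satisfying (3) has the same best response and gap above $2/k$. The induction continues through round $N$. □

## D Conclusion

Changing the meta-solver alone makes DO find an exact equilibrium of every public-state depth-two game in a number of rounds that does not depend on the payoffs. For binary games the optimal count under adversarial ties is $\Theta(k)$.

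Three limitations remain. For larger action sets our upper bound is quadratic and uses payoffs observed state by state, while the lower bound is only linear. Our proofs assume exact payoffs and exact best responses. Finally, we do not know whether a polynomial, payoff-independent bound holds for deeper game trees or for games with private information.
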